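# A sharp NP-hardness threshold and conditionally tight time bounds for sparse linear optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Hu proved that sparsity constraint linear problems are NP-hard in the strong sense. We determine how far the sparsity constraint can be relaxed before this hardness disappears. Fix $\alpha,\beta\in(0,1)$. Given a system of linear inequalities in $n$ variables, we ask whether some solution has at most $n^\alpha$ nonzero entries or every solution has at most $n^\beta$ zero entries. Distinguishing these cases is NP-hard in the strong sense if $\alpha+\beta>1$, and takes polynomial time otherwise. For $\alpha+\beta>1$, the optimal running time is $2^{n^{\alpha+\beta-1\pm o(1)}}$, up to a polynomial in the input length, provided that 3SAT with $v$ clauses has no $2^{O(v^{1-\delta})}$-time algorithm for any $\delta>0$. Under the same hypothesis, the optimal time for approximating the sparsest nonnegative solution of a linear system within $n^\rho$, for fixed $\rho\in(0,1)$, is $2^{n^{1-\rho\pm o(1)}}$. The lower bounds for the relaxed constraint carry over to reverse convex programs.

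**Keywords** Sparsity constraint · Sparse solution · Reverse convex · Strongly NP-hard · Time–approximation trade-off

## 1 Introduction

This paper concerns the complexity of sparsity constraint problems, sparse solution problems and reverse convex problems when the required sparsity is relaxed. Let $\|x\|_0$ be the number of nonzero entries of $x\in\mathbb R^n$. The sparsity constraint linear problem is

$$\text{(SCLP)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax\le b,\quad \|x\|_0\le K .$$

Its NP-hardness goes back to Bienstock [5]. Jiang and Hu [15] showed by a reduction from 3-partition that even its feasibility is NP-hard in the strong sense. Their reduction separates sparsity $K$ from sparsity $K+1$.

The sparsest solution problem for a linear system is

$$\text{(SLS)}\qquad \min\ \|x\|_0\quad\text{s.t.}\quad Ax=b,\quad x\ge0 .$$

It is also strongly NP-hard [15]; see [17] for the version without signs. Amaldi and Kann [1] excluded approximation within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms, and [11] gives a similar bound for regression.

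Much larger factors were reached in 2026. Following a polynomial bound by OpenAI, Song proved NP-hardness within $n^{1-\varepsilon}$ for the analogue of (SLS) over $\mathbb F_2$ (see [12]). The closest work to ours is by Hair and Sahai [14], who obtained the factor $n^{1-\varepsilon}$ for the sparsest nonzero vector in a kernel over any field. This gives the same factor for (SLS): split the variables into positive and negative parts, and fix each coordinate to one in turn. That factor does not tell us how much time a given ratio needs. Nor does it tell us whether a solution with, say, one percent of zero entries can be found.

The reverse convex problem is

$$\text{(RP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X,\quad g(x)\ge0,$$

where $f$, $g$ and $X$ are convex. It is strongly NP-hard because a sparsity constraint on nonnegative variables can be written as a reverse convex constraint [15].

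We study the following relaxation of the feasibility question for (SCLP).

**Gap$(\alpha,\beta)$.** Given a rational system $Ax\le b$ in $n$ variables, distinguish between

* (Y) some solution has at most $n^\alpha$ nonzero entries;
* (N) every solution has at most $n^\beta$ zero entries.

We prove that this problem is strongly NP-hard for $\alpha+\beta>1$ and polynomially solvable for $\alpha+\beta\le1$. For example, unless P = NP, the promise of a solution with $n^{0.01}$ nonzero entries does not let us find one with even $n^{0.995}$ zeros in polynomial time.

Our reduction is also small enough to determine the running time under the Satisfiability Hypothesis of Stearns and Hunt [20], which we use in the following form.

**(SH)** For no $\delta>0$ can 3SAT with $v$ clauses be decided in time $2^{O(v^{1-\delta})}$.

We do not assume the stronger Exponential Time Hypothesis; see [16] for the status of the two hypotheses. Under (SH), enumerating groups of variables has the optimal exponent both for Gap$(\alpha,\beta)$ and for approximating (SLS) within $n^\rho$. Trade-offs of this kind for independent set and other combinatorial problems appear in [6,7].

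Several ideas in the proof come from earlier work. Tables linked by marginal equations are used in [10,19], and arguments about lists of supported values in [2]. The use of points, lines and planes with nearly injective restrictions, and the decoding by commuting moves in Step 5, appear in Hair and Sahai [14]. Step 6 is a disperser amplification in the manner of Umans [21]. Our main contribution is in Steps 3 and 4, which create an arbitrary polynomial gap while the sparse solution has only $v^{1+\varepsilon}$ nonzero entries.

## 2 Main results

Exponents such as $\alpha,\beta,\mu,\rho$ are fixed rational numbers, logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Theorem 1** *Let $\alpha,\beta\in(0,1)$ and $0<\mu<\alpha+\beta-1$. A 3SAT formula with $v$ clauses can be transformed in deterministic polynomial time into a system $Ax=b$, $x\ge0$, with data in $\{0,\pm1\}$ and $n=\Theta(v^{1/\mu})$ variables, such that (Y) holds if the formula is satisfiable and (N) holds otherwise. In particular, Gap$(\alpha,\beta)$ is NP-hard in the strong sense whenever $\alpha+\beta>1$.*

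We use three published results.

**(F1)** [3,9], with the occurrence reduction of [18]. A 3SAT formula with $v$ clauses can be transformed in polynomial time into one with at most $v\log^{O(1)}v$ clauses, three literals per clause and $O(1)$ occurrences per variable. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment falsifies a constant fraction of the new clauses.

**(F2)** [13, Theorem 3.3]. Let $q,h\ge2$ be powers of two and let $N,m\ge1$. There are explicit $\mathbb F_2$-linear maps $H_s:\mathbb F_2^N\to\mathbb F_q^m$, $s\in\mathbb F_q$, such that
$$\mathbb E_s|H_s(X)|\ge(1-Nhm/q)\,|X|\qquad\text{whenever }|X|\le h^m .$$
Here $u$ is read as a polynomial of degree less than $N$, and $H_s(u)=((u^{h^i}\bmod P)(s))_{0\le i<m}$ for an irreducible $P$ of degree $N$ over $\mathbb F_q$. Linearity holds because $h$ is a power of two, as observed in [8].

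**(F3)** [13, Theorem 1.5]. For $0<\beta_1<\beta_2<1$ there is a constant $c_1$ with the following property. Let $\ell$ be large, $0<\xi<1$ and $n_0=2^{\lceil\beta_1\ell\rceil}$. In time polynomial in $2^\ell/\xi$ one can construct $2^\ell$ sets $J_j\subseteq[n_0]$, each of size at most $(\ell/\xi)^{c_1}$, such that any subset of $[n_0]$ of size at least $\xi n_0$ is disjoint from at most $2^{\beta_2\ell}$ of them. The $J_j$ are the neighborhoods of the extractor of [13] with min-entropy $\lfloor\beta_2\ell\rfloor$ and error $\xi/2$.

**Proof of Theorem 1** Steps 1–5 establish the following statement, and Step 6 derives the theorem from it.

> $(*)$ For fixed $\lambda,\varepsilon>0$, one can construct in polynomial time a system of equations with data in $\{0,\pm1\}$ in at most $v^{1+\lambda+\varepsilon}$ nonnegative variables. If the formula is satisfiable, some solution has $\|x\|_0\le v^{1+\varepsilon}$. Otherwise every solution has $\|x\|_0\ge v^{1+\lambda-\varepsilon}$.

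Fix integers $\kappa>\max\{1,40\lambda/\varepsilon\}$ and $d>\max\{2,15\kappa^4/\lambda\}$. The analysis also uses a sufficiently small constant $\theta\in(0,1)$ that depends only on $d$. By repeating clauses, we may assume that $v$ is large in terms of all constants.

*Step 1. Placing the formula on a grid.* Apply (F1), and let $v'$ be the new number of clauses. Let $B$ be the least power of two with $B^d\ge\max\{v,3v'\}$, so $B=v^{1/d+o(1)}$. Call the elements of $[B]^d$ *cells*. Take as many variable-disjoint copies of the new formula as fit when each literal occurrence gets its own cell. At least half of the cells are used.

Let $\pi_1$ permute the occurrences of each variable cyclically. Let $\pi_2$ permute the three cells of each clause cyclically, and put $\pi_3=\pi_2^2$. Unused cells are fixed. Each $\pi_i$ factors in polynomial time as $\pi_{i,1}\circ\dots\circ\pi_{i,2d-1}$, where each factor is a permutation that moves cells parallel to one axis. This is the classical routing decomposition [4], obtained by applying König's edge-coloring theorem one dimension at a time.

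The *label* of a cell $a$ consists of $6d-2$ bits: $w(a)$, intended as the value of its variable, and $w_{i,j}(a)$ for $i\in[3]$, $j\in[2d-1]$. With $w_{i,0}=w$, impose the tests
$$w_{i,j}(a)=w_{i,j-1}(\pi_{i,j}(a)).$$
Together they imply $w_{i,2d-1}(a)=w(\pi_i(a))$, and one failed test spoils at most one of these identities. At each used cell, also test that $w_{1,2d-1}(a)=w(a)$ and that $w(a),w_{2,2d-1}(a),w_{3,2d-1}(a)$ satisfy the clause of $a$.

Each test reads at most four bits, from cells on one axis-parallel line. Each cell is read by $O(d)$ tests. A satisfying assignment gives a labeling that passes every test.

Conversely, suppose a labeling fails $e$ tests. Then at most $e$ variables have inconsistent occurrences, and at most $e$ clauses are falsified by the bits $w(a)$ of their cells. Some assignment therefore falsifies only $O(e)$ clauses. Hence, for a constant $\gamma>0$,
$$\text{if the formula is unsatisfiable, every labeling fails at least }\gamma B^d\text{ tests.}\tag{1}$$

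*Step 2. Points, lines and planes.* Let $m=\lceil\log^2v\rceil$, and let $D$ be the least power of two with $D\ge Bm^3$. Let $H'_p$, $p\in[D]$, be the maps of (F2) with $(N,q,h)=(B,D,2)$. Fix a map $p\mapsto\bar p$ from $[D]$ onto $[B]$ with fibers of equal size, and put
$$g_p(u)=(u_{\bar p},H'_p(u))\in\mathbb F_2^t,\qquad t=1+m\log D .$$

A *face* is an element $G\in([D]\cup\{*\})^d$ with at most two stars, viewed as a subset of $[D]^d$. It is a *point*, *line* or *plane* if it has zero, one or two stars. Its space of *strings* is
$$V_G=\mathbb F_2^{6d-2}\otimes U_1\otimes\dots\otimes U_d,$$
where $U_i=\mathbb F_2^B$ if $G_i=*$ and $U_i=\mathbb F_2^t$ otherwise.

A labeling, or a string of a face containing $G$, is *restricted* to $G$ by applying $g_{G_i}$ in each newly fixed direction $i$. Denote this linear map by $r_G$. Restrictions compose.

The face $G$ *covers* a cell $a$ if $a_i=\overline{G_i}$ whenever $G_i\neq*$. Because the first bit of $g_p(u)$ is $u_{\bar p}$, every string in $V_G$ displays a label for each covered cell. Restriction preserves these labels.

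**Claim 1** *If $X\subseteq V_G$, $|X|\le2^m$, and $p$ is a uniform point of $G$, then $\mathbb E|r_p(X)|\ge(1-8/m)|X|$.*

It suffices to show that replacing one star by a uniform $p\in[D]$ loses at most a fraction $4/m$ in expectation. Write $V_G=\mathbb F_2^B\otimes U$. For a random linear functional $\eta$ on $U$, the map $I\otimes\eta$ separates a given pair of strings with probability at least $1/2$. So there are $\eta_1,\dots,\eta_{2m}$ such that the components $u^{(i)}=(I\otimes\eta_i)u$ determine $u\in X$.

Let $\omega_i(y)$ count the $u\in X$ with $u^{(i)}=y$. In each fiber of $g_p$, keep one $y$ of largest weight $\omega_i(y)$. The total weight kept is
$$\sum_{j\ge1}\big|g_p(\{y:\omega_i(y)\ge j\})\big|.$$
By (F2), its expectation is at least $(1-2/m^2)|X|$. Thus on average at least $(1-4/m)|X|$ strings have all their components kept. These strings have distinct images, since $(g_p\otimes I)u$ determines every $g_p(u^{(i)})$. This proves Claim 1.

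*Step 3. The linear system.* Let $N=\lceil v^{3/d}\rceil$. It exceeds $\dim V_G$, the number of faces in a plane, and the number of tests on a line of cells. We pad strings with zeros to length $N$. Choose successively the least powers of two with
$$h\ge v^{\lambda/\kappa^2},\qquad q\ge4\kappa^2Nh,\qquad Q>NR^2,\qquad\text{where }R=h^\kappa .$$
Then $R=\Theta(v^{\lambda/\kappa})$, and the choice of $d$ gives $N^{5\kappa^3}\le R$. Put $\Sigma=\mathbb F_q^\kappa$. The ratio $\sigma=|\Sigma|/R$ is an integer of size $O(N^\kappa)$.

Each face $G$ has two kinds of *basic maps* on $V_G$, all linear over $\mathbb F_2$.

* Its *hashes* are the maps $H_s:V_G\to\Sigma$ from (F2). They satisfy
$$\mathbb E_s|H_s(X)|\ge\Big(1-\frac1{4\kappa}\Big)|X|\qquad\text{for }|X|\le R.\tag{2}$$
* Its *probes* are the coordinates $u\mapsto u_j$ and the *fingerprints* $u\mapsto\sum_ju_j\zeta^{j-1}$, $\zeta\in\mathbb F_Q$. A line has one more probe for each test whose cells it covers, which returns the bits read by that test.

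Two distinct strings agree under fewer than $N$ fingerprints. Hence some fingerprint is injective on any given set of at most $R$ strings.

Let $F$ be a plane. For $u\in V_F$, let $u^{\le j}$ be $u$ with all coordinates after the $j$th set to zero. Let $\Phi_F$ be the family of maps
$$u\mapsto\phi\big(r_G(u^{\le j})\big),$$
indexed by a face $G\subseteq F$, a basic map $\phi$ of $G$, and $0\le j\le\dim V_F$. For $j=\dim V_F$ we identify this map with $\phi$. Let $\mathcal H_F\subseteq\Phi_F$ consist of the members that come from hashes. For $\psi\in\Phi_F$, the map $\psi^j(u)=\psi(u^{\le j})$ is again in $\Phi_F$. We have $|\mathcal H_F|\le N^2q$ and $|\Phi_F|\le R^3$, and each codomain has at most $R^3$ elements.

A *table* of $F$ is a set $C$ consisting of at most $\kappa$ members of $\mathcal H_F$ and at most six further members of $\Phi_F$. Introduce a variable $x_{F,C,z}\ge0$ for each $z$ in the product of the codomains of the maps in $C$. The system (P1) is

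$$x_{F,\emptyset}=1,\tag{3}$$
$$x_{F,C,z}=\sum_{z'\text{ extending }z}x_{F,C',z'}\qquad\text{for tables }C\subsetneq C',\tag{4}$$
$$x_{F,C,z}=0\qquad\text{if }z\notin C(V_F),\tag{5}$$
$$x_{F,\{\psi\},z}=0\qquad\text{if }\psi\text{ is the probe of a test that }z\text{ fails},\tag{6}$$
$$x_{F,C,z}=x_{F',C,z}\qquad\text{if }C\text{ consists of basic maps of one face }G\subseteq F\cap F'.\tag{7}$$

There are $\binom d2D^{d-2}=v^{1-2/d+o(1)}$ planes, a number between $v/R$ and $v$. Each has at most $(N^2q+1)^\kappa(R^3+1)^6\le R^{20}$ tables. Each table has at most $|\Sigma|^\kappa R^{18}\le R^{\kappa+19}$ variables. So (P1) has at most $vR^{\kappa+39}\le v^{1+\lambda+\varepsilon}$ variables. It is constructed in polynomial time, using Gaussian elimination for (5).

If a labeling $w$ passes every test, set $x_{F,C,z}=1$ for $z=C(r_F(w))$ and set all other variables to zero. This solves (P1) with at most $vR^{20}\le v^{1+\varepsilon}$ nonzero entries.

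*Step 4. Recovering strings in one plane.* Now let $x$ be any solution of (P1). Within a plane $F$, write $\operatorname{Sup}(C)=\{z:x_{F,C,z}>0\}$. We use the same notation for lists of maps, where a repeated map repeats its value. By (4) and nonnegativity, the support of a table projects *onto* the support of each subtable.

Put
$$\Lambda=40\kappa\sigma^\kappa N^2q/\theta,\qquad\Gamma_j=(R/\Lambda)^j .$$
Then $\Lambda^\kappa=O(N^{\kappa^3+3\kappa}R)$, so $\Lambda^\kappa\le R^2$. Call $F$ *$j$-rich* if some list of $j$ members of $\mathcal H_F$ has at least $\Gamma_j$ supported values. By (3), every plane is $0$-rich. If at least a fraction $\theta^\kappa$ of the planes are $\kappa$-rich, then
$$\|x\|_0\ge\theta^\kappa(v/R)R^{\kappa-2}\ge v^{1+\lambda-\varepsilon}.$$
Otherwise there is a $k$ with $0\le k<\kappa$ such that, for a uniform plane $F$,
$$\Pr[F\text{ is }k\text{-rich}]\ge\theta^k,\qquad\Pr[F\text{ is }(k+1)\text{-rich}]<\theta^{k+1}.\tag{8}$$
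To prove $(*)$, it remains to show that (8) makes the formula satisfiable. Fix this $k$ and write $\Gamma=\Gamma_k$.

A *key* of $F$ is a list $T$ of $k$ members of $\mathcal H_F$. For $z\in\operatorname{Sup}(T)$ and a list $C$ of at most six maps, put
$$\operatorname{Sup}_z(C)=\{y:(z,y)\in\operatorname{Sup}(T,C)\}.$$
Call $z$ *crowded* if $|\operatorname{Sup}_z(\phi)|\ge R/2$ for some $\phi\in\mathcal H_F$.

**Claim 2** *If $z\in\operatorname{Sup}(T)$ is not crowded, there is a set $L(T,z)\subseteq V_F$ with $0<|L(T,z)|<R$ such that*
$$\operatorname{Sup}_z(\phi,\psi)=\{(\phi(u),\psi(u)):u\in L(T,z)\}\qquad\text{for all }\phi,\psi\in\Phi_F .$$

By induction on $j$, we construct a set $L_j$ of fewer than $R$ strings, each vanishing after coordinate $j$, such that $\operatorname{Sup}_z(\phi^j,\psi^j)=(\phi,\psi)(L_j)$ for all $\phi,\psi$. By (5), we can start with $L_0=\{0\}$.

Given $L_j$, choose a fingerprint $f$ of $F$ that is injective on it. Let $\chi(u)=u_{j+1}$, let $\mathbf e$ be the $(j+1)$st unit vector, and put
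$$L_{j+1}=\{u+\delta\mathbf e:\ u\in L_j,\ (f(u),\delta)\in\operatorname{Sup}_z(f^j,\chi)\}.$$
Consider an element of $\operatorname{Sup}_z(f^j,\chi,\phi^j,\psi^j,\phi^{j+1},\psi^{j+1})$. Apply the induction hypothesis to $(f,\phi)$ and to $(f,\psi)$. Since $f$ is injective on $L_j$, the element begins with $(f(u),\delta,\phi(u),\psi(u))$ for a single $u\in L_j$.

By (5), the element obeys the identity $\phi^{j+1}=\phi^j+\chi\cdot\phi(\mathbf e)$, and likewise for $\psi$. It therefore ends with $(\phi(u'),\psi(u'))$, where $u'=u+\delta\mathbf e\in L_{j+1}$. Every $u'\in L_{j+1}$ arises in this way, because supports project onto supports.

If $|L_{j+1}|\ge R$, then by (2) some $H_s^{j+1}$ has at least $R/2$ supported values over $z$, and $z$ is crowded. So $|L_{j+1}|<R$. Taking $j=\dim V_F$ proves Claim 2.

We say that $T$ *certifies* the strings of $L(T,z)$. Applying Claim 2 to the entries of $T$ shows that these strings satisfy $T(u)=z$. We need two further consequences.

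**(a)** Let $z\in\operatorname{Sup}(T)$ be uncrowded, $G\subseteq F$ and $y\in V_G$. If $f(y)\in\operatorname{Sup}_z(f)$ for every fingerprint $f$ of $G$, then $y\in r_G(L(T,z))$. To see this, take $f$ injective on $r_G(L(T,z))\cup\{y\}$.

**(b)** Suppose that $T$ certifies $u$, and that the key $T'$ arises from $T$ by replacing one entry with $\phi$. Then $T'(u)$ is supported, and either it is crowded or $T'$ certifies $u$. Indeed, Claim 2 for $(\phi,f)$ gives $(T'(u),f(u))\in\operatorname{Sup}(T',f)$ for every fingerprint $f$ of $F$, so (a) applies.

For a face $G$ and $s\in\mathbb F_q^k$, let $T_{G,s}$ be the list of hashes $(H_{s_1},\dots,H_{s_k})$ of $G$. Say that $s$ *accepts* $y\in V_G$ if
$$(T_{G,s}(y),\psi(y))\in\operatorname{Sup}(T_{G,s},\psi)\qquad\text{for every probe }\psi\text{ of }G .$$
Let $W_G$ be the set of strings accepted by at least half of all $s$. By (7), it does not depend on the plane containing $G$. By (6), if $G$ is a line, every member of $W_G$ passes all tests whose cells $G$ covers. By Claim 2, if $T_{G,s}$ certifies $u$, then $s$ accepts $r_G(u)$.

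For the rest of this step, assume that $F$ is not $(k+1)$-rich. For a given key, each $\phi\in\mathcal H_F$ then makes at most $2\Gamma_{k+1}/R$ values crowded. So every key has at most
$$\Delta=\frac{2N^2q\,\Gamma}{\Lambda}=\frac{\theta\Gamma}{20\kappa\sigma^\kappa}$$
crowded values.

**Claim 3** *Let $G\subseteq F$. Let $X$ be a set of at least $\theta\Gamma/5$ strings certified by a key $T$, and suppose that both $T$ and $r_G$ are injective on $X$. Then $r_G(u)\in W_G$ for some $u\in X$.*

Split $\Sigma$ into $\sigma$ classes of size $R$. There is a subset $X_0\subseteq X$ with $|X_0|\ge|X|/\sigma^k\ge4\kappa\Delta$ on which each entry $T_i$ stays within one class. Choose $s$ uniformly and, using the hashes of $G$, put
$$T^{(i)}=(H_{s_1},\dots,H_{s_i},T_{i+1},\dots,T_k).$$
We construct sets $X_i\subseteq X_{i-1}$, depending only on $s_1,\dots,s_i$, such that $T^{(i)}$ is injective on $X_i$ and certifies its members.

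Group the strings of $X_{i-1}$ by all entries of $T^{(i-1)}$ except the $i$th. Strings in one group differ under $T_i$, so each group has at most $R$ members. In each group, keep one string for each value of $H_{s_i}\circ r_G$. By (2), the expected total loss is at most $|X_0|/(4\kappa)$. Now $T^{(i)}$ is injective on the remaining strings, so at most $\Delta$ of them have a crowded value. Delete these to obtain $X_i$, which is certified by (b).

It follows that $\mathbb E|X_k|\ge|X_0|-|X_0|/4-\kappa\Delta\ge|X_0|/2$. Hence some $u$ lies in $X_k$ for at least half of all $s$. Since $T^{(k)}=T_{G,s}$, this proves Claim 3.

**Claim 4** *For every $G\subseteq F$, we have $|r_G(W_F)\,\triangle\,W_G|\le2\theta\Gamma$ and $|W_G|\le2^m$. If $F$ is $k$-rich, then $|W_F|\ge\Gamma/2$.*

First consider any face $G'\subseteq F$ and any $Y\subseteq W_{G'}$ with $|Y|=\lceil\theta\Gamma\rceil\le R^k$. Give the members of $Y$ distinct names in $[R]^k$, and replace the entries of the names by hashes one at a time. The grouping argument of Claim 3 gives $\mathbb E_s|T_{G',s}(Y)|\ge3|Y|/4$. On average at least half of $Y$ is accepted. So some $s$ accepts at least $|Y|/4$ strings with distinct values.

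At least $|Y|/4-\Delta\ge\theta\Gamma/5$ of these values are uncrowded. By (a), the corresponding strings lift to a set $X\subseteq V_F$ of at least $\theta\Gamma/5$ strings that are certified by $T_{G',s}$, have distinct key values, and satisfy $r_{G'}(X)\subseteq Y$. We use this construction three times.

* If $|W_G\setminus r_G(W_F)|\ge\theta\Gamma$, take $G'=G$ and choose $Y$ inside this difference. Claim 3 for the face $F$ gives a member of $X\cap W_F$, a contradiction.
* If $|r_G(W_F)\setminus W_G|\ge\theta\Gamma$, take $G'=F$ and choose $Y\subseteq W_F$ with distinct restrictions inside this difference. Claim 3 for the face $G$ gives a contradiction.
* Any $\lceil\theta\Gamma\rceil$ members of $W_G$ include the restriction of a certified string. The plane has at most $|\mathcal H_F|^k|\Sigma|^kR$ certified strings in all. Hence $|W_G|\le v^{O(1)}\le2^m$.

Finally, if $F$ is $k$-rich, some key has at least $\Gamma-\Delta$ uncrowded supported values. Choose one certified string for each. By Claim 3, fewer than $\theta\Gamma/5$ of them lie outside $W_F$. This proves Claim 4.

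*Step 5. Recovering a labeling.* In this step, the constants in $O(\cdot)$ depend only on $d$. For points $o,p$, their *box* consists of the faces $G$ with $G_i\in\{o_i,p_i,*\}$ for every $i$. Call the box *good* if

* $o_i\ne p_i$ for all $i$;
* none of its planes is $(k+1)$-rich;
* $|r_{p'}(W_G)|\ge(1-\theta)|W_G|$ for every face $G$ of the box and every point $p'\in G$ of the box.

Let $o,p$ be independent and uniform. Each face of the box is then uniform among the faces parallel to it, and each of its corners is a uniform point in it. Every face of the box lies in a plane of the box. By (8), Claims 1 and 4, and Markov's inequality, the box fails to be good with probability
$$O\big(1/D+\theta^{k+1}+1/(m\theta)\big)=O(\theta^{k+1}).$$
The point $o$ lies in a $k$-rich plane with probability at least $\theta^k$. We can therefore fix such an $o$ for which the box is good for all but a fraction $O(\theta)$ of the points $p$.

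Consider a good box, and let $M$ be the largest $|W_G|$ in it. The box contains every plane through $o$, so $M\ge\Gamma/2$. Let $G'\subseteq G$ be faces of the box. Claim 4, applied to both faces in a plane of the box containing $G$, and goodness give
$$|r_{G'}(W_G)\,\triangle\,W_{G'}|\le4\theta\Gamma\le8\theta M,\qquad|W_G|-|r_{G'}(W_G)|\le\theta M.\tag{9}$$
The incidence graph of the faces of the box is connected. Hence all their sets $W_G$ have size $(1-O(\theta))M$.

*Match* $y\in W_{G'}$ with $u\in W_G$ if $u$ is the only member of $W_G$ that restricts to $y$. This partial bijection does not depend on the box. By (9), it leaves $O(\theta)M$ strings unmatched on each side.

Call $y\in W_o$ *safe for $p$* if the box is good and $y$ can be followed through the matchings along every walk of length at most $2d$ from $o$ in the incidence graph. There are $O(1)$ such walks. Since the matchings are injective, each walk loses $O(\theta)M$ starting strings. By averaging, we can fix one $y\in W_o$ that is safe for all but a fraction $O(\theta)$ of the points $p$. Call those points *safe*.

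For a safe $p$, change the coordinates of $o$ into those of $p$ one at a time. Each such move carries the current string up to a line and down to the next corner. We show that the final string $y_p$ does not depend on the order of the moves.

Consider two consecutive moves, and let $F$ be the plane they span. The string at their starting corner is matched with some $u\in W_F$. By safety, $r_G(u)\in W_G$ for every face $G\subseteq F$ of the box. By uniqueness in the matchings, the two moves pass only through restrictions of $u$, in either order. Both orders thus end at the restriction of $u$ to the opposite corner. Adjacent transpositions generate all orders, so $y_p$ is well defined.

Let $G$ be the line through $p$ in direction $i$, and make the move in direction $i$ last. Then $y_p=r_p(u)$ for a string $u\in W_G$ reached by a walk that does not depend on $p_i$. So the strings $y_p$ at all safe points of a line $G$ are restrictions of one member of $W_G$.

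For each $i\in[d]$ and $j\in[B]$, independently choose a uniform $\tau_i(j)\in[D]$ with $\overline{\tau_i(j)}=j$. For a uniform cell $a$, the point $\tau(a)=(\tau_1(a_1),\dots,\tau_d(a_d))$ is uniform. Fix $\tau$ so that $\tau(a)$ is safe for all but $O(\theta)B^d$ cells. Give each cell with a safe point the label displayed by $y_{\tau(a)}$, and label the other cells arbitrarily.

If all cells of a test have safe points, their labels come from one member of $W_G$ for a line $G$ covering them, so the test passes. Thus only $O(\theta)B^d$ tests fail. For small $\theta$, (1) shows that the formula is satisfiable. This proves $(*)$.

*Step 6. Making almost all entries nonzero.* Choose $\beta_1<\beta_2<\beta$ with $1+\mu-\beta_1<\alpha$. Then $\beta_1>\mu$. For a small $\varepsilon>0$, apply $(*)$ with $\lambda=\beta_1/\mu-1-\varepsilon>0$. Apply (F3) with
$$\ell=\lceil\mu^{-1}\log v\rceil,\qquad\xi=1/\lceil8v^{2\varepsilon}\rceil .$$
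We have $v^{1+\lambda+\varepsilon}\le n_0\le4v^{1+\lambda+\varepsilon}$. Pad (P1) to exactly $n_0$ variables, fixing the added ones to zero.

Put $\nu=2^\ell(\ell/\xi)^{c_1}/(\xi n_0)$, and let $I$ be the set of indices that lie in at most $\nu$ of the sets $J_j$. At most $\xi n_0$ indices lie outside $I$. The final system is
$$\text{(P2)}\qquad x\text{ solves (P1)},\qquad x'_j=\sum_{i\in J_j\cap I}x_i,\quad x'_j\ge0\quad(j\in[2^\ell]).$$
It has $n=n_0+2^\ell=\Theta(v^{1/\mu})$ variables and data in $\{0,\pm1\}$.

If the formula is satisfiable, (P2) has a solution with at most
$$v^{1+\varepsilon}(1+\nu)\le n^{\mu+1-\beta_1+O(\varepsilon)}$$
nonzero entries. The constant in $O(\varepsilon)$ depends only on $c_1$, so (Y) holds for small $\varepsilon$.

If the formula is unsatisfiable, every solution has at least $2\xi n_0$ positive entries $x_i$, and at least $\xi n_0$ of them have $i\in I$. By (F3), at most $2^{\beta_2\ell}$ of the $x'_j$ vanish. The total number of zeros is at most $n_0+2^{\beta_2\ell}\le n^\beta$, which is (N). $\square$

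The matching upper bound comes from a standard enumeration. From now on, running times omit a factor polynomial in the input length.

**Theorem 2** *Let $\alpha,\beta\in(0,1)$. Gap$(\alpha,\beta)$ is solvable in polynomial time if $\alpha+\beta\le1$, and in time $2^{O(n^{\alpha+\beta-1}\log n)}$ otherwise.*

**Proof** Let $K=\lfloor n^\alpha\rfloor$, with $n$ large. Split the variables into $2K$ groups, each of size at least $n'=\lfloor n/(2K)\rfloor$. Put $j=\lfloor n^\beta/n'\rfloor+1$. Then $j=O(1+n^{\alpha+\beta-1})$ and $j\le K$.

For each of the at most $n^j$ choices of $j$ groups, set their variables to zero and test feasibility by linear programming. In case (Y), the sparse solution vanishes on at least $K$ groups, so some test succeeds. In case (N), no test succeeds, because $jn'>n^\beta$. $\square$

**Theorem 3** *Assume (SH). Let $\alpha,\beta\in(0,1)$ and $0<\mu<\alpha+\beta-1$. Then Gap$(\alpha,\beta)$ cannot be solved in time $2^{O(n^\mu)}$, even for systems $Ax=b$, $x\ge0$ with data in $\{0,\pm1\}$.*

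**Proof** Apply Theorem 1 with an exponent $\mu'$ strictly between $\mu$ and $\alpha+\beta-1$. Such an algorithm would decide 3SAT in time $2^{O(v^{\mu/\mu'})}$, contrary to (SH). $\square$

We turn to the sparse solution problem.

**Theorem 4** *Let $\rho\in(0,1)$. Problem (SLS) can be approximated within $n^\rho$ in time $2^{O(n^{1-\rho})}$. Under (SH), this is impossible in time $2^{O(n^\mu)}$ for any $0<\mu<1-\rho$, even with data in $\{0,\pm1\}$.*

**Proof** Split the variables into $O(n^{1-\rho})$ groups of size at most $n^\rho$. By trying all collections of groups, find a smallest one whose union supports a solution. The number of groups in it is at most the optimal value of (SLS), which gives the ratio $n^\rho$.

For the lower bound, choose $\alpha\in(\mu,1-\rho)$ and then $\beta<1$ with $\alpha+\beta-1>\mu$. Infeasible systems are recognized by linear programming. On feasible systems, an $n^\rho$-approximation distinguishes (Y) from (N), since $n^{\alpha+\rho}<n-n^\beta$ for large $n$. Now apply Theorem 3. $\square$

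Lastly we consider reverse convex problems. Let $S_K(x)$ be the sum of the $K$ largest entries of $x\in\mathbb R^n$, which is a convex function. Let $\operatorname{val}(K)$ be the optimal value of
$$\text{(P3)}\qquad\min\ -x_0\quad\text{s.t.}\quad Ax=x_0b,\quad0\le x_0\le1,\quad x\ge0,\quad S_K(x)-\sum_{i=1}^nx_i\ge0 .$$
This is a linear program with one additional reverse convex constraint, and the origin is always feasible.

**Theorem 5** *Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. It is NP-hard in the strong sense to distinguish $\operatorname{val}(\lfloor n^\alpha\rfloor)=-1$ from the case where $\operatorname{val}(K)=0$ for every $K<n-n^\beta$. Under (SH), this cannot be done in time $2^{O(n^\mu)}$ for any $0<\mu<\alpha+\beta-1$.*

**Proof** As observed in [15], for $x\ge0$ the last constraint of (P3) is equivalent to $\|x\|_0\le K$. Take $A,b$ from Theorem 1. In case (Y), the sparse solution together with $x_0=1$ has value $-1$. In case (N), any feasible point with $x_0>0$ gives a solution $x/x_0$ of the original system, so $K\ge n-n^\beta$. The two assertions follow as in Theorems 1 and 3. $\square$

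## 3 Conclusions

We showed that separating $n^\alpha$ nonzero entries from $n^\beta$ zero entries in a linear system is strongly NP-hard for $\alpha+\beta>1$ and polynomially solvable for $\alpha+\beta\le1$. Under (SH), we also found the optimal exponent of the running time: it is $\alpha+\beta-1$ for the hard cases of this problem, and $1-\rho$ for approximating (SLS) within $n^\rho$. The lower bounds for the gap problem extend to linear programs with one reverse convex constraint.

The proof uses nonnegativity to pass from equations to supports, so it does not cover systems of equations in unrestricted variables. It also leaves the $n^{o(1)}$ factors in the exponents undetermined.
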